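\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amsmath,amssymb,mathtools,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}

\title{The Price of Random Initialization in Hadamard Wirtinger Flow}
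\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hadamard Wirtinger flow (HWF) reconstructs a $k$-sparse signal in $\R^n$ from $m$ phaseless Gaussian measurements without explicit regularization. Its guarantees assume that one support coordinate has been found beforehand, while experiments and a population-level analysis suggest that a random initialization could be used instead. We show that removing this one coordinate raises the cost of recovery from polylogarithmic to polynomial in $n$. For signals without a dominant entry, the mirror descent form of HWF remains nearly orthogonal to the signal for $T$ iterations unless $mk^4T^6\gtrsim n/\log^7n$. Hence, for $k,T=n^{o(1)}$, it needs $n^{1-o(1)}$ measurements, as if the signal were dense. This holds for every loss function, initialization size and step size rule based on the training predictions, with noiseless data and exact arithmetic. Continuous-time HWF likewise fails for a time $n^{c}$ beyond its initial plateau when $k,m\le n^c$. For the original gradient descent update we prove such a barrier for about $k^2$ iterations on flat signals, and we show that suitably chosen large steps break it after that.
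\end{abstract}

\section{Introduction}
Non-convex methods for phase retrieval were first analyzed from carefully constructed starting points. For dense signals this turned out to be unnecessary: gradient descent from a random point recovers a vector in $\R^n$ from $n\operatorname{polylog}n$ Gaussian measurements \citep{CCFM19}, and randomly initialized approximate message passing attains sharp recovery thresholds \citep{CSX26}. For $k$-sparse signals, far fewer measurements suffice, namely $\O(k^2\log n)$ in general \citep{CLM16,WZGAC18} and fewer if the entries decay \citep{XZW25}. These algorithms begin by screening the coordinates for the support.

Hadamard Wirtinger flow (HWF), introduced by \citet{WR20a}, reduces the screening to a minimum. It runs gradient descent on the unregularized empirical risk in the parametrization $\x=\mb u\odot\mb u-\mb v\odot\mb v$, and its initialization uses a \emph{single} support coordinate, which we call the seed. Given the seed, one step identifies the support \citep{WR20a}. The continuous-time and mirror descent forms of HWF then reconstruct the signal from $k^2\operatorname{polylog}n$ measurements \citep{WR20b,WR21}. These results assume that the non-zero entries are not too small.

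Is the seed needed? In sparse linear regression, the same parametrization finds the support from an uninformative initialization \citep{VKR19}. For phase retrieval, \citet[Section 5 and Appendix A]{WR20a} argue from the population dynamics that support coordinates outgrow the others from a random initialization too. They report a successful run with $n=1000$, $m=700$ and $k=10$, and observe a longer plateau and a larger sample requirement than with the seed. If this requirement were still polynomial in $k$ and $\log n$, then sparse phase retrieval would be solved by implicit regularization alone.

Existing lower bounds do not decide the question. Arguments based on rotational invariance \citep{N04,WKA20} do not apply, since the Hadamard parametrization breaks that invariance. Reductions to statistical queries need noisy or rounded gradients \citep{AKMSS21}. The closest result is due to \citet{CMW20}, who show that first order methods without side information fail at sparse phase retrieval below the spectral threshold. They allow general Lipschitz coordinate-wise maps, but $k$ and $m$ are proportional to $n$ and the number of iterations is fixed as $n\to\infty$. For HWF the relevant regime is $k,m\ll n$, and even the guarantees with a seed use a growing number of iterations. On the positive side, gradient-based methods for sparse single-index models exploit sparsity through added pruning or sparse perturbation steps \citep{VE24,CWLYW26}.

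\subsection{Our Contributions}
We show that the continuous-time and mirror descent forms of HWF cannot do without the seed.

First, we prove a lower bound for the mirror descent form (Theorem~\ref{thm:discrete}(a)). If no entry of the signal exceeds $(20\log m)^{-1/2}$ times its norm, then any constant correlation with the signal within $T$ iterations requires $mk^4T^6\gtrsim n/\log^7n$. The bound is uniform over losses, step sizes, mini-batch schemes and initialization sizes. A weaker, still superpolylogarithmic, bound holds for every signal.

Second, we prove a lower bound for the exact gradient flow (Theorem~\ref{thm:flow}), in which the time spent on the initial plateau is not counted. As an example, take a signal with $k=\lceil\log^2n\rceil$ non-zero entries of equal magnitude. With the seed, both forms of HWF succeed with $\O(\log^6n)$ measurements in polylogarithmic time \citep{WR20b,WR21}. Without it, both fail with $n^c$ measurements and time $n^c$.

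Third, we treat the original gradient descent update. For flat signals it obeys a bound of the same kind during the first $ck^2/\log^2m$ iterations (Theorem~\ref{thm:discrete}(b)). Within the class of methods that we consider, this horizon is optimal up to logarithms, because large steps can carry out the screening (Proposition~\ref{prop:euler}). Thus the two discretizations, which agree to first order, differ greatly in what they can compute.

The proof of Theorem~\ref{thm:discrete} does not track the trajectory and assumes no stability. The randomness of the initialization hides any single Gaussian column of the measurement matrix from the algorithm. Support columns are not Gaussian given the observations, but each is a sum of a few \emph{dependent} Gaussian vectors, and we show that this is enough to hide them from exponential updates.

\section{Sparse Phase Retrieval}
\label{section:background}
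Vectors and matrices are set in boldface, $\odot$ is the entry-wise product, and $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

The signal $\x^*\in\R^n$ is a fixed unit vector with support $\S$ of size $k$, and $\mu=x^*_{max}=\max_i|x_i^*|$. The matrix $\A\in\R^{m\times n}$ has i.i.d.\ $\gauss(0,1)$ entries, rows $\A_j^T$ and columns $\ba_i$. We assume $2\le m\le n$. The observations are $Y_j=(\A_j^T\x^*)^2$. The empirical risk and its gradient are
\[
F(\x)=\frac1{4m}\sum_{j=1}^m\big((\A_j^T\x)^2-Y_j\big)^2,\qquad
\nabla F(\x)=\frac1m\A^T\bm\rho(\A\x),\qquad \rho(\mb z)_j=(z_j^2-Y_j)z_j .
\]

We work conditionally on $\mb Y$. The columns outside $\S$ are then i.i.d.\ standard Gaussian and independent of the columns in $\S$. A column $i\in\S$ has the conditional law of
\begin{equation}\label{eq:column}
x_i^*\bm\zeta+\sqrt{1-(x_i^*)^2}\,\mb g,\qquad \zeta_j=s_j\sqrt{Y_j},
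\end{equation}
where the uniform signs $s_j$ and the vector $\mb g\sim\gauss(0,\mb I_m)$ are all independent. Its $j$-th entry has variance $1+(x_i^*)^2(Y_j-1)$. The seed of \citet{WR20a} is the maximizer of $\sum_jY_jA_{ji}^2$, a statistic that detects this change of variance.

\section{Randomly Initialized Hadamard Wirtinger Flow}
\label{section:hwf}
As in the experiment of \citet{WR20a}, let $U_i^0,V_i^0$ be i.i.d.\ $\gauss(0,\alpha^2)$ and independent of $\A$. Write $\W^+=\mb U\odot\mb U$ and $\W^-=\mb V\odot\mb V$. The estimate is $\X=\W^+-\W^-$, and we set $\W=\W^++\W^-$. Continuous-time HWF is the gradient flow
\begin{equation}\label{eq:flow}
\tfrac{d}{dt}\mb U=-2\nabla F(\X)\odot\mb U,\qquad \tfrac{d}{dt}\mb V=2\nabla F(\X)\odot\mb V .
\end{equation}
It has two standard discretizations:
\begin{align}
\W^{\pm,t+1}&=\W^{\pm,t}\odot\big(\mb 1_n\mp2\eta\nabla F(\X^t)\big)^2,\label{eq:euler}\\
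\W^{\pm,t+1}&=\W^{\pm,t}\odot\exp\big(\mp\eta\nabla F(\X^t)\big).\label{eq:eg}
\end{align}
The first is the gradient descent update of \citet{WR20a}. The second is the unnormalized exponentiated gradient update \citep{KW97}, which is mirror descent with a hypentropy mirror map \citep{GHS20}. The reconstruction guarantees of \citet{WR20b,WR21} concern \eqref{eq:flow} and \eqref{eq:eg}.

Both updates are instances of Algorithm~\ref{alg}. For \eqref{eq:euler} take $\varphi(u)=(1+u)^2$ and $\p_t=-\frac{2\eta}{m}\bm\rho(\A\X^t)$. For \eqref{eq:eg} take $\varphi(u)=e^u$ and $\p_t=-\frac{\eta}{m}\bm\rho(\A\X^t)$.

\begin{algorithm}[h]
\caption{Multiplicative method with random initialization}\label{alg}
\KwIn{$\A$, $\mb Y$, initialization size $\alpha$, measurable multiplier $\varphi:\R\to[0,\infty)$}
Draw $U_i^0,V_i^0\sim\gauss(0,\alpha^2)$ i.i.d., and set $W_i^{+,0}=(U_i^0)^2$, $W_i^{-,0}=(V_i^0)^2$\;
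\For{$t=0$ \KwTo $T-1$}{
Set $\X^t=\W^{+,t}-\W^{-,t}$, and record $Z^t=\|\W^t\|_1$ and $\A\X^t$\;
Choose $\p_t\in\R^m$ as any measurable function of $\mb Y$, the records so far, and independent randomness\;
Set $W_i^{\pm,t+1}=W_i^{\pm,t}\,\varphi(\pm\ba_i^T\p_t)$ for all $i\in[n]$\;
}
\end{algorithm}

The rule for $\p_t$ may use unlimited computation and need not be continuous. It covers every loss of the form $\sum_j\ell(\A_j^T\x,Y_j)$, truncated or reweighted residuals, mini-batches, label noise, averages of past gradients, and step sizes chosen from the records. It does not cover thresholding of the coordinates of $\X^t$.

\section{Lower Bound in Discrete Time}
\label{section:discrete}
For $\delta\in(0,1)$, let
\[
\mathcal E_\delta=\big\{\|\W^t_{\S}\|_2>\delta\|\X^t\|_2\text{ for some }t<T\big\}
\]
be the event that the support ever receives a noticeable share of the weight. Outside this event, every iterate satisfies
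\[
|(\X^t)^T\x^*|\le\|\X^t_{\S}\|_2\le\delta\|\X^t\|_2,
\qquad\text{and so}\qquad \min_\pm\|\X^t\pm\x^*\|_2\ge\sqrt{1-\delta^2}.
\]
Define
\begin{equation}\label{eq:params}
\Delta=\frac{km\log^7n}{\delta^2n},\qquad
r=\begin{cases}2&\text{if }\mu^2\log m\le\frac1{20},\\[2pt] 4+3\lceil64\mu^2\log m\rceil&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:discrete}
For every $k$-sparse unit vector $\x^*$, every $\alpha>0$, $T\ge1$ and $\delta\in(0,1)$, and every rule for choosing the vectors $\p_t$, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item If $\varphi(u)=e^u$, then $\P(\mathcal E_\delta)\le m^{-1}+CrkT^2\Delta^{1/(r+1)}$.
\item If $T\le c\,\mu^{-4}/\log^2m$, then $\P(\mathcal E_\delta)\le m^{-1}+CkT\Delta^{1/2}$ for every multiplier $\varphi$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:idea} explains the idea, and Appendix~\ref{app:discrete} contains the proof. To interpret the bounds, fix $\delta$ and let $m,n\to\infty$.

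If $\mu^2\log m\le1/20$, then by part (a) the update \eqref{eq:eg} can succeed with constant probability only if
\[
m\,k^4\,T^6\gtrsim n/\log^7n .
\]
For $k,T=n^{o(1)}$ this forces $m\ge n^{1-o(1)}$, the order at which ordinary gradient descent succeeds without using sparsity \citep{CCFM19}. For an arbitrary signal we have $r=\O(\log m)$, and part (a) gives failure whenever $k,m,T\le\exp(c\sqrt{\log n})$. This includes signals with a large entry, which are the easiest ones for HWF with a seed.

For a flat signal, $\mu=k^{-1/2}$. If $m=o(n/(k^7\log^7n))$, then by part (b) the update \eqref{eq:euler} leaves the support with negligible weight for $ck^2/\log^2m$ iterations, whatever the step sizes. The next result shows that the restriction on $T$ cannot be dropped from part (b).

\begin{proposition}\label{prop:euler}
Let $\mu\le c$ and $m\ge C\mu^{-4}\log n$. There is an instance of Algorithm~\ref{alg} with $\varphi(u)=(1+u)^2$ and $T\le C\mu^{-4}\log n$ whose last iterate satisfies $\|\X_{\S^c}\|_2\le\|\X_{\S}\|_2/n$ with probability at least $1-C/n$.
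\end{proposition}

The proof, in Appendix~\ref{app:euler}, uses pairs of opposite steps. These cancel for the exponential multiplier, but for $(1+u)^2$ they leave a factor that depends on $A_{ji}^2$. Such second order effects are familiar from work on label noise and large steps in diagonal linear networks \citep{HWLM21,EPGF23}.

\begin{remark}[Dependence on the largest entry]
The growth of $r$ for signals with a large entry is unavoidable. Let $\x^*=\mb e_i$, and suppose that $\ell=\lceil8\log n/\log m\rceil\le m^{1/4}$. With high probability there are $\ell$ rows with $Y_j\ge\log m$. If $\mb s$ holds the signs of $\ba_i$ on these rows and is zero elsewhere, then $\ba_i^T\mb s\ge\sqrt{8\ell\log n}$. With probability at least $1-1/n$, all other columns have $|\ba_l^T\mb s|\le\sqrt{4\ell\log n}$. A method with $\varphi(u)=e^u$ that tries large multiples of all $2^\ell$ sign patterns therefore aligns with $\x^*$ within $n^{\O(1/\log m)}$ iterations.
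\end{remark}

\section{Lower Bound in Continuous Time}
\label{section:flow}
When $\alpha$ is small, the flow \eqref{eq:flow} stays near the origin for a long time, so a lower bound measured from time zero could hold for a trivial reason. We therefore measure time from
\[
t_0=\inf\big\{t\ge0:\|\mb U(t)\|_2^2+\|\mb V(t)\|_2^2\ge(m\log n)^{-2}\big\},
\]
the moment when the parameters have reached a size that does not depend on $\alpha$.

\begin{theorem}\label{thm:flow}
Let $\x^*$ be a $k$-sparse unit vector, and let $r$ be as in \eqref{eq:params}. Let $\alpha\in(0,1]$, $H\ge1$ and $\delta\in(0,1)$, and set $B=kmH\log(n/\alpha)/\delta$. With probability at least $1-C/m-CB^Cn^{-1/(r+1)}$, the randomly initialized flow \eqref{eq:flow} has $t_0<\infty$ and
\[
\|\X_{\S}(t)\|_2\le\delta\|\X(t)\|_2\qquad\text{for all }0\le t\le t_0+H .
\]
\end{theorem}

If $r=2$, then $k$, $m$, $H$, $1/\delta$ and $\log(1/\alpha)$ may all be as large as $n^c$. For an arbitrary signal they may be as large as $\exp(c\sqrt{\log n})$.

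For comparison, suppose that the non-zero entries of $\x^*$ have magnitude at least $c/\sqrt k$. Started from the seed, with the other weights polynomially small, the same differential equation reaches polynomially small error in time $k\operatorname{polylog}n$ as soon as $m\ge C\max\{k^2\log^2n,\log^5n\}$ \citep{WR20b}. The corresponding statement for \eqref{eq:eg} is Theorem 4 of \citet{WR21}. Taking $k=\lceil\log^2n\rceil$ gives the example in the introduction.

The proof of Theorem~\ref{thm:flow} is in Appendix~\ref{app:flow}. The flow may amplify errors exponentially. However, its vector field is analytic, so a high order integrator follows it with polynomially many evaluations. This integrator is an instance of Algorithm~\ref{alg}, and Theorem~\ref{thm:discrete}(a) applies to it.

\section{Conclusion}
For the continuous-time and mirror descent forms of HWF, the single coordinate in the initialization makes the difference between polylogarithmic and polynomial cost. These dynamics can grow one support coordinate into the whole signal, but they cannot find the first one efficiently.

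Our results have two limitations. They concern polynomially long runs, and we do not determine the limit of the flow as $t\to\infty$. For the update \eqref{eq:euler} they stop after about $\mu^{-4}$ iterations. Proposition~\ref{prop:euler} shows that a longer lower bound must use the particular loss and step size. It also raises the question of whether some natural stochastic gradient method with large steps finds the seed on its own.

\clearpage
\appendix
\section{Understanding Why the Support Is Not Found}
\label{app:idea}
This appendix is informal and is not used in the proofs.

Suppose that we run Algorithm~\ref{alg} with the support columns deleted. Given $\mb Y$, the steps $\p_t$ are then independent of those columns. By \eqref{eq:column} the columns are centered, so their coordinates would have no tendency to grow. The difficulty is that restoring them perturbs the records slightly, and the algorithm can amplify any perturbation.

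We therefore compare the two runs in distribution. The records are $\O(mT)$ adaptively chosen \emph{linear} measurements of the $2n$ random initial weights. A column cannot be noticed if a small change of the other weights reproduces its contribution. For a Gaussian column, exchangeability shows that a change of squared norm about $mT/n$ suffices.

A support column is not exchangeable with the others. Indeed, when $m\gg\mu^{-4}$ its law is almost singular to the Gaussian law. But it can be written as $\mb b+\mb b'$, where $\mb b$ and $\mb b'$ are dependent and each has law $\gauss(0,\mb I/2)$. With exponential updates, the contribution of a column $\ba$ is described by functions $f(\ba)$ in a low-dimensional space that is invariant under translation. Interpolating separately in $\mb b$ and $\mb b'$ gives
\[
f(\mb b+\mb b')=\sum_{i,j}c_ic_j'\,f(\mb b_i+\mb b_j')
\]
for all these functions at once, where the $\mb b_i$ and $\mb b_j'$ are independent samples. Each $\mb b_i+\mb b_j'$ is standard Gaussian. So a support column acts as a short linear combination of columns that cannot be noticed.

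\section{Proof of Theorem \ref{thm:discrete}}
\label{app:discrete}
We may assume that $n$ exceeds a large constant, that $k\le n/2$ and that $T\le n$, since otherwise the bounds are trivial. The records are proportional to $\alpha^2$ and $\mathcal E_\delta$ is scale invariant, so we may take $\alpha=1$. We often use $\P(|g|>u)\le e^{-u^2/2}$ for $g\sim\gauss(0,1)$. In particular, with probability at least $1-1/m$,
\begin{equation}\label{eq:Y}
\max_jY_j\le4\log m .
\end{equation}
Throughout this appendix we condition on such a $\mb Y$ and on the independent randomness used to choose the $\p_t$.

Append three independent $\gauss(0,1)$ entries to each column and three zeros to each $\p_t$. These vectors now lie in $\R^d$ with $d=m+3$. The algorithm ignores the three extra rows, which serve only to measure $\|\X^t\|_2$. Define
\[
f_t(\ba)=\prod_{s<t}\varphi(\ba^T\p_s),\qquad
\Phi(\ba)=\big(f_t(\ba),\,f_t(\ba)\ba\big)_{0\le t<T}\in\R^N,\qquad N=(d+1)T .
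\]
With $\omega_i^\pm=W_i^{\pm,0}$, the \emph{transcript} of the run is
\begin{equation}\label{eq:transcript}
\mb o=\sum_i\big(\omega_i^+\Phi(\ba_i)+\omega_i^-\Phi(-\ba_i)\big).
\end{equation}
Its $t$-th block consists of $Z^t$, $\A\X^t$ and three extra entries, whose Euclidean norm we call $\sigma_t$. The $t$-th block of the map $\Phi$ is determined by the earlier blocks of $\mb o$. Hence \eqref{eq:transcript} defines a run, recursively, for any finite family of columns with real weights. (We extend the rule for $\p_t$ arbitrarily to all real records.) Given everything except the extra rows,
\begin{equation}\label{eq:sigma}
\sigma_t^2\sim\|\X^t\|_2^2\,\chi_3^2 .
\end{equation}

\subsection{Three auxiliary lemmas}
The first lemma is a version of the leave-one-out bound for leverage scores; compare \citet{C15}. A minimum over the empty set is $+\infty$.

\begin{lemma}[Exchangeable columns]\label{lem:lev}
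Let $\mb B_0,\dots,\mb B_M$ be exchangeable random matrices with $N$ rows. Let $\mb y$ be a given column of $\mb B_0$, and let $\ell=\min\{\|\mb c\|_2:[\mb B_1\cdots\mb B_M]\mb c=\mb y\}$. For every $K\ge1$,
\[
\E\min\{1,K\ell^2\}\le\frac{2KN}{M+1}.
\]
\end{lemma}
\begin{proof}
Let $h_i$ be the trace of the $i$-th diagonal block of the orthogonal projection onto the row space of $[\mb B_0\cdots\mb B_M]$. Then $\sum_ih_i\le N$, so $\E h_0\le N/(M+1)$. By the Cauchy--Schwarz inequality, $\|\mb B_0^T\bm\theta\|_2^2\le h_0\sum_{i\ge0}\|\mb B_i^T\bm\theta\|_2^2$ for all $\bm\theta\in\R^N$. If $h_0\le1/2$, this gives $(\mb y^T\bm\theta)^2\le2h_0\sum_{i\ge1}\|\mb B_i^T\bm\theta\|_2^2$, and so $\ell^2\le2h_0$ by duality. Thus $\min\{1,K\ell^2\}\le2Kh_0$ in all cases.
\end{proof}

The second lemma rests on the usual conditioning argument for adaptive queries to a Gaussian vector, as used for instance by \citet{B14} and \citet{SER18}.

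\begin{lemma}[Masking]\label{lem:mask}
Let $\bm\gamma$ be a Gaussian vector with covariance $\tau^2\mb I$. For $s\in[N]$, let the vector $\mb v_s$ and the numbers $e_s,e_s'$ be measurable functions of $(o_1,\dots,o_{s-1})$. Let $P$ and $P'$ be the laws of $\mb o\in\R^N$ under the recursions $o_s=\mb v_s^T\bm\gamma+e_s$ and $o_s=\mb v_s^T\bm\gamma+e_s'$, respectively. Set
\[
\Lambda(\mb o)=\min\{\|\mb c\|_2:\mb v_s^T\mb c=e_s'-e_s\text{ for all }s\}.
\]
If $\min\{1,\Lambda^2/\tau^2\}\le\psi\le1$ on $\R^N$, then $\E_{P'}\psi\le3\E_P\psi$.
\end{lemma}
\begin{proof}
We may absorb the mean of $\bm\gamma$ into $e_s$ and $e_s'$. Let $\mb c_0=\mb 0$, and let $\mb c_s$ be the minimum norm solution of the first $s$ equations, as long as it exists and has norm at most $\tau$. From the first failure onwards, put $\mb c_s=\mb c_{s-1}$. Let $\mb u_s$ be the normalized component of $\mb v_s$ orthogonal to $\mb v_1,\dots,\mb v_{s-1}$, or zero if this component vanishes. Then $\mb c_s-\mb c_{s-1}=d_s\mb u_s$, where we take $d_s=0$ if $\mb u_s=\mb 0$. Both $\mb u_s$ and $d_s$ are determined by $o_1,\dots,o_{s-1}$, and
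\[
\sum_sd_s^2=\|\mb c_N\|_2^2\le\min\{\tau^2,\Lambda^2\}.
\]

Let $\tilde P$ be the law under the recursion $o_s=\mb v_s^T(\bm\gamma+\mb c_s)+e_s$. For the same $\bm\gamma$, this recursion agrees with that of $P'$ until the first failure. If a failure occurs, then $\Lambda>\tau$, and so $\psi=1$, in both. Therefore $\E_{P'}\psi=\E_{\tilde P}\psi$.

Under both $P$ and $\tilde P$ we have $o_s=e_s+\sum_{j\le s}(\mb v_s^T\mb u_j)\iota_j$, where $\iota_j=\mb u_j^T\bm\gamma$ under $P$ and $\iota_j=\mb u_j^T\bm\gamma+d_j$ under $\tilde P$. By induction, given $\iota_1,\dots,\iota_{s-1}$, the component of $\bm\gamma$ orthogonal to $\mb u_1,\dots,\mb u_{s-1}$ is a centered isotropic Gaussian vector. So if $\mb u_s\ne\mb 0$, the conditional law of $\iota_s$ is $\gauss(0,\tau^2)$ under $P$ and $\gauss(d_s,\tau^2)$ under $\tilde P$. The chain rule gives
\[
\mathrm{KL}(P\|\tilde P)\le\E_P\sum_s\frac{d_s^2}{2\tau^2}\le\frac12\E_P\psi .
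\]
Densities with respect to a common measure satisfy $\tilde p\le2p+2(\sqrt{\tilde p}-\sqrt p)^2$ and $\int(\sqrt{\tilde p}-\sqrt p)^2\le\mathrm{KL}(P\|\tilde P)$. Hence $\E_{\tilde P}\psi\le3\E_P\psi$.
\end{proof}

Representing sub-Gaussian vectors as sums of dependent Gaussian vectors is a form of Talagrand's convexity problem \citep{S26}, solved by \citet{HST26}. We need only an elementary special case, but with covariances that add up to the identity. The use of mixtures of uniform laws in the proof goes back to work on variables with constant sum \citep{RU02}.

\begin{lemma}[Support columns]\label{lem:sum}
Let $i\in\S$. Then $\ba_i$ has the law of $\mb b^{(1)}+\dots+\mb b^{(r)}$ for some possibly dependent vectors $\mb b^{(\nu)}\sim\gauss(0,\bm\Sigma_\nu)$ with $\sum_\nu\bm\Sigma_\nu=\mb I_d$.
\end{lemma}
\begin{proof}
The entries of $\ba_i$ are independent, so we may treat them separately. Each has the law of $\lambda s+\sigma g$, where $s$ is a uniform sign, $g\sim\gauss(0,1)$, $\lambda^2\le4\mu^2\log m$ and $1-\mu^2\le\sigma^2\le1$.

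\emph{Claim. If $0\le2\lambda\le\sigma\le\kappa$, then $\lambda s+\sigma g$ has the law of a sum of two $\gauss(0,\kappa^2/2)$ variables.}

The case $\sigma=0$ is trivial, so we may rescale to $\sigma=1$. The density of $\lambda s+g$ is $p(u)\propto e^{-u^2/2}\cosh(\lambda u)$. For $u>0$,
\[
-2up'(u)\propto u^2e^{-u^2/2}\vartheta(u),\qquad
\vartheta(u)=\cosh(\lambda u)-\lambda\frac{\sinh(\lambda u)}u\ge(1-\lambda^2)\cosh(\lambda u)>0 .
\]
Thus $\lambda s+g$ has the law of $R$ times an independent uniform variable on $[-1,1]$, where $R$ has density $-2up'(u)$. In the same way, $\gauss(0,\kappa^2/2)$ corresponds to $R_0=\kappa\chi_3/\sqrt2$.

The ratio of the density of $R$ to that of $\sqrt2\chi_3$ is proportional to $\vartheta(u)e^{-u^2/4}$. Since $\vartheta'(u)\le\lambda\sinh(\lambda u)\le\lambda^2u\cosh(\lambda u)$ and $\lambda\le1/2$, we have $\vartheta'/\vartheta\le u/3$. The ratio is therefore decreasing, and $R$ is stochastically dominated by $\sqrt2\chi_3$. As $\kappa\ge1$, we can couple the variables so that $R\le2R_0$.

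Choose $\mb v,\mb v'\in\R^3$ of length $R_0$ with $\|\mb v+\mb v'\|_2=R$, and let $\bm\theta$ be an independent uniform point on the unit sphere. For every fixed $\mb w$, the variable $\bm\theta^T\mb w$ is uniform on $[-\|\mb w\|_2,\|\mb w\|_2]$. So $\bm\theta^T\mb v$ and $\bm\theta^T\mb v'$ are the required summands, which proves the claim.

If $\mu^2\log m\le1/20$, then $\lambda^2\le1/5$ and $\sigma^2\ge1-1/(20\log2)>4/5$. The claim with $\kappa=1$ proves the lemma in this case.

Otherwise let $j=\lceil64\mu^2\log m\rceil\ge16\lambda^2$ and $\kappa=2\lambda/j$. With further independent standard Gaussian variables $g'$ and $g''$, write
\[
\lambda s+\sigma g=j\cdot\big(\tfrac\kappa2s+\kappa g'\big)+j\cdot(-\kappa g')+2\cdot\tfrac\sigma2g+\beta g''-\beta g'' .
\]
By the claim, the right side is a sum of $2j+j+2+2=r$ centered Gaussian variables. Their variances add up to $8\lambda^2/j+\sigma^2/2+2\beta^2$, which equals one for a suitable $\beta\ge0$.
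\end{proof}

\subsection{From Gaussian columns to support columns}
The next lemma is the central step. Translation invariance is a classical tool for bounding exponential sums \citep{BE06}; here we combine it with Lemma~\ref{lem:sum}.

\begin{lemma}[Transfer]\label{lem:transfer}
Fix the vectors $\p_t$ and a positive semidefinite quadratic form $Q$ on $\R^N$. Let $\ba$ have the law of a support column, let $\mb G\sim\gauss(0,\mb I_d)$, and set
\[
J^*=\E\min\{1,Q(\Phi(\ba))\},\qquad J=\E\min\{1,Q(\Phi(\mb G))\},\qquad L=CT\log^2n .
\]
\begin{enumerate}[label=(\alph*)]
\item If $\varphi(u)=e^u$, then $J^*\le n^{-1}+2rT^2/(M+1)+24M^rLJ$ for every integer $M\ge0$.
\item If $T\le c\mu^{-4}/\log^2m$, then $J^*\le n^{-1}+\sqrt{48LJ}$ for every $\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Reduction of the dimension.}
Let $\bm\Pi$ be the orthogonal projection onto the span of $\p_0,\dots,\p_{T-2}$. Its rank is less than $T$, and $f_t(\mb z)=f_t(\bm\Pi\mb z)$ for $t<T$. Write $Q(\mb y)=\|\mb R\mb y\|_2^2$. By the definition of $\Phi$, there are fixed matrices $\mb D_t$ with $\mb D_t\bm\Pi=\mb 0$ such that
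\[
\mb R\Phi(\mb z)=\mb R\Phi(\bm\Pi\mb z)+\mb D(\bm\Pi\mb z)\,\mb z,\qquad \mb D(\mb u)=\sum_{t<T}f_t(\mb u)\mb D_t .
\]
For $\mb u$ in the range of $\bm\Pi$, let $\mb h(\mb u)$ be the vector that lists the entries of $\mb R\Phi(\mb u)$ and of $\mb D(\mb u)$.

Given $\bm\Pi\mb G=\mb u$, the variable $Q(\Phi(\mb G))$ is the squared norm of a Gaussian vector. It has mean $\|\mb h(\mb u)\|_2^2$ and second moment at most $3\|\mb h(\mb u)\|_2^4$. By the Paley--Zygmund inequality, it is at least half its mean with probability at least $1/12$. Hence
\begin{equation}\label{eq:hG}
\E\min\{1,L\|\mb h(\bm\Pi\mb G)\|_2^2\}\le24LJ .
\end{equation}

Next, let $\{\mb D^{(j)}\}$ be a basis of $\operatorname{span}\{\mb D_t\}$ that is orthonormal for the Frobenius inner product. For every $\mb u$,
\[
\|\mb D(\mb u)\ba\|_2^2\le\|\mb D(\mb u)\|_F^2\sum_j\|\mb D^{(j)}\ba\|_2^2 .
\]
The last sum is a fixed positive semidefinite form in $\ba$ with trace at most $T$. By \eqref{eq:column} and \eqref{eq:Y}, $\ba$ is sub-Gaussian with variance proxy $v=4\log m$. Diagonalizing the form and using Jensen's inequality gives $\E\exp\big(\sum_j\|\mb D^{(j)}\ba\|_2^2/(4vT)\big)\le\sqrt2$. So the sum is at most $L/2$ with probability at least $1-1/n$, and
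\begin{equation}\label{eq:ha}
J^*\le n^{-1}+\E\min\{1,L\|\mb h(\bm\Pi\ba)\|_2^2\}.
\end{equation}

\textbf{Proof of (a).}
Let $\mathcal V$ be the space of functions on the range of $\bm\Pi$ spanned by the products of an $f_t$ with an affine function. It contains the entries of $\mb h$, and $\dim\mathcal V\le T^2$. Each $f_t$ is the exponential of a linear function, so $\mathcal V$ is invariant under translation.

Write $\ba=\sum_\nu\mb b^{(\nu)}$ as in Lemma~\ref{lem:sum}. Draw $\mb b^{(\nu)}_j\sim\gauss(0,\bm\Sigma_\nu)$ for $\nu\in[r]$ and $j\in[M]$, independently of each other and of everything else. For each $\nu$, the vectors $\mb b^{(\nu)},\mb b^{(\nu)}_1,\dots,\mb b^{(\nu)}_M$ are i.i.d. Apply Lemma~\ref{lem:lev} with $K=1$ to the values of a basis of $\mathcal V$ at their projections. By a union bound, with probability at least $1-2rT^2/(M+1)$ there are $\mb c^{(1)},\dots,\mb c^{(r)}\in\R^M$ of norm at most one such that
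\[
f(\bm\Pi\mb b^{(\nu)})=\sum_{j=1}^Mc^{(\nu)}_jf(\bm\Pi\mb b^{(\nu)}_j)\qquad\text{for all }f\in\mathcal V,\ \nu\in[r].
\]
These identities hold simultaneously for all translates of $\mb h$. Applying them for $\nu=1,\dots,r$ in turn gives
\[
\mb h(\bm\Pi\ba)=\sum_{\mb j\in[M]^r}c^{(1)}_{j_1}\cdots c^{(r)}_{j_r}\,\mb h(\bm\Pi\mb G_{\mb j}),\qquad
\mb G_{\mb j}=\sum_\nu\mb b^{(\nu)}_{j_\nu}.
\]
By the Cauchy--Schwarz inequality, $\|\mb h(\bm\Pi\ba)\|_2^2\le\sum_{\mb j}\|\mb h(\bm\Pi\mb G_{\mb j})\|_2^2$. Every $\mb G_{\mb j}$ has law $\gauss(0,\mb I_d)$, so (a) follows from \eqref{eq:hG} and \eqref{eq:ha}.

\textbf{Proof of (b).}
Let $x$ be the entry of $\x^*$ that belongs to $\ba$, and pad $\bm\zeta$ with three zeros. Given $\bm\zeta$, the vector $\bm\Pi\ba$ has law $\gauss(x\bm\Pi\bm\zeta,(1-x^2)\bm\Pi)$. Let $\mathcal L$ be the density of the law of $\bm\Pi\ba$ with respect to the law of $\bm\Pi\mb G$, and let $\bm\zeta'$ be an independent copy of $\bm\zeta$. A Gaussian integral gives
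\[
\E\,\mathcal L(\bm\Pi\mb G)^2=(1-x^4)^{-\operatorname{rank}(\bm\Pi)/2}\;
\E\exp\bigg(\frac{2x^2\bm\zeta^T\bm\Pi\bm\zeta'-x^4(\|\bm\Pi\bm\zeta\|_2^2+\|\bm\Pi\bm\zeta'\|_2^2)}{2(1-x^4)}\bigg).
\]
Drop the negative term in the exponent. Since $\bm\zeta$ is sub-Gaussian with variance proxy $v$, the expectation can only increase if we replace first $\bm\zeta$ and then $\bm\zeta'$ by independent $\gauss(0,v\mb I_d)$ vectors. For small $c$ we obtain
\[
\E\,\mathcal L(\bm\Pi\mb G)^2\le(1-\mu^4)^{-T/2}(1-4\mu^4v^2)^{-T/2}\le2 .
\]
Now (b) follows from \eqref{eq:hG}, \eqref{eq:ha} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Completing the proof}
\textbf{Step 1: Gaussian weights.}
Let $\tau^2=1/(24\log n)$. A $\gauss(1,\tau^2)$ variable lies outside $[\frac12,\frac32]$ with probability at most $n^{-3}$. Conditioned on this interval, it has density at most $1/(2\tau)$. The weights $\omega_i^\pm$ are $\chi^2_1$ variables, whose density exceeds $1/8$ on the interval. We can therefore generate each weight from a mixture which, with probability $\tau/4$, draws from the conditioned Gaussian law.

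Let $\M$ be the set of $i\notin\S$ for which both weights are drawn in this way. With probability at least $1-1/n$ we have $|\M|\ge cn/\log n$. Condition on such a set $\M$, and replace its weights by i.i.d.\ $\gauss(1,\tau^2)$ variables, collected in a vector $\bm\gamma$. This changes all probabilities by at most $2n^{-2}$.

We compare three runs of \eqref{eq:transcript}, with expectations $\E_0$, $\E_1$ and $\E_2$:
\begin{itemize}[nosep]
\item run 0 uses only the columns outside $\S$;
\item run 1 uses all columns, and is the run of interest;
\item run 2 uses the columns outside $\S$ and one new column $\ba_0\sim\gauss(0,\mb I_d)$ with weights $\omega_0^\pm\sim\gauss(1,\tau^2)$, all independent.
\end{itemize}
Given the columns in $\M$, each transcript $\mb o$ determines $\Phi$, the numbers $\sigma_t$, and
\[
\|\mb y\|_{\mb o}=\min\Big\{\|\mb c\|_2:\sum_{l\in\M}\big(c_l^+\Phi(\ba_l)+c_l^-\Phi(-\ba_l)\big)=\mb y\Big\},\qquad
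Q_{\mb o}(\mb y)=K\|\mb y\|_{\mb o}^2+K\sum_{t<T}\frac{y_{t,0}^2}{\sigma_t^2}.
\]
Here $y_{t,0}$ is the first entry of block $t$, we set $0/0=0$, and $K=C_0k\log^3n/\delta^2$ for a large constant $C_0$. The function $Q_{\mb o}$ may take the value $+\infty$. It is an increasing limit of finite positive semidefinite forms, so Lemma~\ref{lem:transfer} applies to it by monotone convergence.

\medskip\noindent\textbf{Step 2: A Gaussian column is not noticed.}
Let $X_0^t=\omega_0^+f_t(\ba_0)-\omega_0^-f_t(-\ba_0)$, and define
\[
\psi_2=\min\Big\{1,\;K\|\Phi(\ba_0)\|_{\mb o}^2+K\|\Phi(-\ba_0)\|_{\mb o}^2+\frac K{\tau^2}\sum_{t<T}\frac{(X_0^t)^2}{\sigma_t^2}\Big\}.
\]
In run 2, the triples $(\ba_l,\omega_l^+,\omega_l^-)$ with $l\in\M\cup\{0\}$ are i.i.d., and the transcript is a symmetric function of them. So Lemma~\ref{lem:lev} applies to the matrices $[\Phi(\ba_l),\Phi(-\ba_l)]$. By \eqref{eq:sigma}, the identity $\E[1/\chi_3^2]=1$ and exchangeability, we also have $\E_2[(X_0^t)^2/\sigma_t^2]\le1/|\M|$. Hence
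\[
\E_2\psi_2\le\frac{4KN+KT/\tau^2}{|\M|}\le\frac{CKmT\log^2n}n .
\]

Now condition on everything except $\bm\gamma$, and reveal the transcript one entry at a time. Runs 2 and 0 then have the form required in Lemma~\ref{lem:mask}, with $\Lambda=\|\omega_0^+\Phi(\ba_0)+\omega_0^-\Phi(-\ba_0)\|_{\mb o}$. If $\omega_0^\pm\in[\frac12,\frac32]$, then $\psi_2\ge\min\{1,\Lambda^2/\tau^2\}$, because $K\ge5/\tau^2$. It follows that $\E_0\psi_2\le3\E_2\psi_2+2n^{-3}$.

In run 0, the triple $(\ba_0,\omega_0^+,\omega_0^-)$ is independent of $\Phi$, $Q_{\mb o}$ and the $\sigma_t$. For any fixed vectors $\bm\xi$ and $\bm\xi'$, we have $\|\omega_0^+\bm\xi-\bm\xi'\|_2\ge\tau\|\bm\xi\|_2/2$ with probability at least $1/2$. Therefore, with probability at least $1/2$ over $\omega_0^+$,
\[
\frac1{\tau^2}\sum_t\frac{(X_0^t)^2}{\sigma_t^2}\ge\frac14\sum_t\frac{f_t(\ba_0)^2}{\sigma_t^2}.
\]
(If the right side is infinite, then so is the left side almost surely.) We conclude that
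\begin{equation}\label{eq:fresh}
\E_0\min\{1,Q_{\mb o}(\Phi(\ba_0))\}\le8\E_0\psi_2\le\frac{CKmT\log^2n}{n}.
\end{equation}

\medskip\noindent\textbf{Step 3: The support columns are not noticed.}
In run 0, the support columns are also independent of $\Phi$ and $Q_{\mb o}$. The right side of \eqref{eq:fresh}, multiplied by $L$, is at most $CT^2\Delta$. Apply Lemma~\ref{lem:transfer} conditionally on run 0 and take expectations. In case (a) choose $M=\lfloor\Delta^{-1/(r+1)}\rfloor$, and in case (b) use Jensen's inequality. For each $i\in\S$ this gives
\[
\E_0\min\{1,Q_{\mb o}(\Phi(\ba_i))\}\le\varepsilon:=
\begin{cases}CrT^2\Delta^{1/(r+1)}&\text{in case (a)},\\ CT\Delta^{1/2}&\text{in case (b)}.\end{cases}
\]
The same bound holds for $-\ba_i$, which has the same law. So $\E_0\psi_1\le2k\varepsilon$, where
\[
\psi_1=\min\Big\{1,\sum_{i\in\S}\big(Q_{\mb o}(\Phi(\ba_i))+Q_{\mb o}(\Phi(-\ba_i))\big)\Big\}.
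\]

Except with probability $2kn^{-3}$, all weights in $\S$ are at most $6\log n$. On this event, apply Lemma~\ref{lem:mask} to runs 0 and 1, again conditionally on everything except $\bm\gamma$. Its hypothesis holds for $\psi_1$, because
\[
\Lambda^2=\Big\|\sum_{i\in\S}\big(\omega_i^+\Phi(\ba_i)+\omega_i^-\Phi(-\ba_i)\big)\Big\|_{\mb o}^2
\le72k\log^2n\sum_{i\in\S}\big(\|\Phi(\ba_i)\|_{\mb o}^2+\|\Phi(-\ba_i)\|_{\mb o}^2\big)
\]
and $K\ge72k\log^2n/\tau^2$. Thus, in run 1, with probability at least $1-6k\varepsilon-1/n$ we have $\psi_1<1$ and the bound on the weights holds. By \eqref{eq:sigma}, with probability at least $1-1/n$ we also have $\sigma_t^2\le C\log n\,\|\X^t\|_2^2$ for all $t<T$. On these events, for all $t<T$,
\[
\|\W^t_{\S}\|_2^2\le72\log^2n\sum_{i\in\S}\big(f_t(\ba_i)^2+f_t(-\ba_i)^2\big)
\le\frac{72\log^2n}{K}\,\sigma_t^2\le\delta^2\|\X^t\|_2^2,
\]
provided that $C_0$ is large. Collecting the exceptional events gives $\P(\mathcal E_\delta)\le m^{-1}+6k\varepsilon+C/n$. The last term is at most $C\varepsilon$, which completes the proof. \hfill$\square$

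\section{Proof of Proposition \ref{prop:euler}}
\label{app:euler}
We may assume that $n$ is large. Let $\ell=\lceil C_1\mu^{-4}\log n\rceil$ for a large constant $C_1$. With probability at least $1-1/n$ there are at least $\ell$ rows with $Y_j\in[2,3]$; let $\mathcal J$ consist of the first $\ell$ of them. For each $j\in\mathcal J$, take the two steps $\p=\lambda\mb e_j$ and $\p=-\lambda\mb e_j$, where $\lambda=n^5$. The last iterate is
\[
X_i=X_i^0\prod_{j\in\mathcal J}(1-\lambda^2A_{ji}^2)^2 .
\]
With probability at least $1-1/n$, all entries of $\A$ have magnitude at least $n^{-3}$. Then $|X_i|$ is within a factor two of $\lambda^{4\ell}|X_i^0|e^{4D_i}$, where $D_i=\sum_{j\in\mathcal J}\log|A_{ji}|$.

Let $|x^*_{i_0}|=\mu$. For $g\sim\gauss(0,1)$ and $|b|\le1$, the identity $\E[(g^2-1)\log|g|]=1$ gives
\[
\E\log|g+b|=e^{-b^2/2}\,\E[\cosh(bg)\log|g|]=\E\log|g|+b^2/2+\O(b^4).
\]
By \eqref{eq:column}, for $j\in\mathcal J$ and small $\mu$,
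\[
\E\big[\log|A_{ji_0}|\,\big|\,\mb Y\big]-\E\log|g|=\tfrac12\mu^2(Y_j-1)+\O(\mu^4)\ge\tfrac13\mu^2 .
\]
Given $\mb Y$, the summands of each $D_i$ are independent. They are uniformly sub-exponential, because the entries $A_{ji}$ have bounded densities and Gaussian tails. By Bernstein's inequality, with probability at least $1-1/n$ every $D_i$ is within $\ell\mu^2/12$ of its conditional mean. Then $D_{i_0}-D_i\ge\ell\mu^2/6\ge(C_1/6)\log n$ for all $i\notin\S$.

Finally, with probability at least $1-C/n$ we have $|X^0_{i_0}|\ge\alpha^2n^{-2}$ and $\|\X^0\|_\infty\le6\alpha^2\log n$. For large $C_1$ it follows that $|X_i|\le n^{-2}|X_{i_0}|$ for all $i\notin\S$. \hfill$\square$

\section{Proof of Theorem \ref{thm:flow}}
\label{app:flow}
We may assume that $m$ exceeds a large constant and that $n$ exceeds any fixed power of $B$, since otherwise the bound is trivial. In this appendix the columns lie in $\R^m$. For $\q\in\R^m$, define
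\[
x_i(\q)=\omega_i^+e^{\ba_i^T\q}-\omega_i^-e^{-\ba_i^T\q},\qquad
w_i(\q)=\omega_i^+e^{\ba_i^T\q}+\omega_i^-e^{-\ba_i^T\q},\qquad
Z(\q)=\sum_iw_i(\q),
\]
where $\omega_i^+=(U_i^0)^2$ and $\omega_i^-=(V_i^0)^2$. Then $\nabla Z(\q)=\A\x(\q)$. The solution of \eqref{eq:flow} has $\X(t)=\x(\q(t))$ and $\|\mb U(t)\|_2^2+\|\mb V(t)\|_2^2=Z(\q(t))$, where
\[
\tfrac d{dt}\q=-\tfrac4m\bm\rho(\nabla Z(\q)),\qquad \q(0)=\mb 0 .
\]

\medskip\noindent\textbf{Step 1: A good event.}
With probability at least $1-C/m$, the following hold.
\begin{enumerate}[label=(G\arabic*),nosep]
\item For all $i,j$, we have $m^{-4}\le Y_j\le4\log m$ and $|A_{ji}|\le3\sqrt{\log n}$. Hence $\|\ba_i\|_2\le\bar a:=3\sqrt{m\log n}$.
\item All $\omega_i^\pm\le6\alpha^2\log n$, $Z(\mb 0)\le3n\alpha^2$, and $c\alpha^2\sqrt{nm}\le\|\nabla Z(\mb 0)\|_2\le C\alpha^2\sqrt{nm}$.
\item For all $\q$, we have $Z(\q)\ge cn\alpha^2$ and $\nabla^2Z(\q)\succeq cn\alpha^2\mb I_m$.
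\item For all $\q$, we have $c\alpha^2\sqrt n\le\|\mb w(\q)\|_2\le C\|\x(\q)\|_2$.
\end{enumerate}
Properties (G1) and (G2) follow from standard Gaussian estimates, since $\nabla Z(\mb 0)\sim\gauss(0,\|\X^0\|_2^2\mb I_m)$ given $\X^0$.

For (G3), let $\beta_i=|U_i^0V_i^0|$. Then $w_i^2=x_i^2+4\beta_i^2$, and $\nabla^2Z=\sum_iw_i\ba_i\ba_i^T\succeq2\sum_i\beta_i\ba_i\ba_i^T$. A constant fraction of the $\beta_i$ exceed $\alpha^2$. The corresponding columns form a Gaussian matrix whose smallest singular value is at least $c\sqrt n$.

For (G4), Chebyshev's inequality shows that $\sum_i\beta_i^2$ is of order $n\alpha^4$. So it suffices to prove $\|\x(\q)\|_2^2\ge cn\alpha^4$ for all $\q$. Let $\theta_i=\log|U_i^0/V_i^0|$. Then
\[
|x_i(\q)|=2\beta_i|\sinh(\theta_i+\ba_i^T\q)|\ge2|\beta_i\theta_i+\beta_i\ba_i^T\q| .
\]
Hence $\|\x(\q)\|_2^2\ge4(\|\mb b\|_2^2-\|\mb P\mb b\|_2^2)$, where $b_i=\beta_i\theta_i$ and $\mb P$ is the orthogonal projection onto $\{(\beta_i\ba_i^T\q)_i:\q\in\R^m\}$. By Chebyshev's inequality, $\|\mb b\|_2^2\ge cn\alpha^4$. Given $\A$ and all $\beta_i$ and $|\theta_i|$, the signs of the $\theta_i$ are independent and uniform. The conditional mean of $\|\mb P\mb b\|_2^2$ is therefore at most $m\|\mb b\|_\infty^2\le m\|\X^0\|_\infty^2$. By Markov's inequality, $\|\mb P\mb b\|_2^2\le Cm^2\alpha^4\log^2n$ except with probability $C/m$. This is less than $\|\mb b\|_2^2/2$, which proves (G4).

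We work on this event from now on. With $\mb z=\nabla Z(\q(t))$,
\begin{equation}\label{eq:Zdot}
\frac d{dt}Z(\q(t))=\frac4m\sum_j(Y_j-z_j^2)z_j^2\le16\log^2m .
\end{equation}
Since $Z$ is strongly convex, the flow exists for all time.

\medskip\noindent\textbf{Step 2: Large initialization.}
Suppose that $n\alpha^2\ge B^{C_2}$ for a large constant $C_2$. Then $t_0=0$. For $t\le H$, (G2), (G3) and \eqref{eq:Zdot} give
\[
cn\alpha^2\|\q(t)\|_2^2\le16H\log^2m+C\alpha^2\sqrt{nm}\,\|\q(t)\|_2 ,
\]
so $\|\q(t)\|_2\le1/\bar a$. Hence $\|\X_{\S}(t)\|_2\le C\alpha^2\sqrt k\log n$, whereas $\|\X(t)\|_2\ge c\alpha^2\sqrt n$ by (G4). This proves the theorem in this case. From now on, $n\alpha^2\le B^{C_2}$.

\medskip\noindent\textbf{Step 3: A change of time.}
Introduce the clock $s(t)=\int_0^tZ(\q(t'))\,dt'$, for which
\[
\frac{d\q}{ds}=\mb v(\q):=-\frac{4\bm\rho(\nabla Z(\q))}{mZ(\q)} .
\]
We show that the plateau is short on this clock. Let $\q_*$ minimize $Z$, and let $G(\q)=\log(Z(\q)/Z(\q_*))$, which is a convex function. By (G2) and (G3), $G(\q)\ge\log(1+c\|\q-\q_*\|_2^2)$. Convexity then gives
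\[
G(\q)\ge c\min\{\|\q-\q_*\|_2^2,\|\q-\q_*\|_2\},\qquad \|\nabla G(\q)\|_2\,\|\q-\q_*\|_2\ge G(\q).
\]
Thus $\|\nabla G\|_2^2\ge c\min\{G,1\}$. Before time $t_0$ we have $|z_j|\le3\sqrt{\log n}\,Z\le m^{-2}/2$, so $z_j^2\le Y_j/4$. By \eqref{eq:Zdot},
\[
\frac{dG}{ds}\ge3m^{-5}\|\nabla G\|_2^2\ge cm^{-5}\min\{G,1\}.
\]

On the ball $\|\q\|_2\le1/\bar a$ we have $\nabla^2Z\preceq e\bar a^2Z(\mb 0)\mb I_m$. A gradient step from $\mb 0$ with step size $1/(e\bar a^2Z(\mb 0))$ stays in this ball, and shows that
\[
G(\mb 0)\ge1-\frac{Z(\q_*)}{Z(\mb 0)}\ge\frac{\|\nabla Z(\mb 0)\|_2^2}{2e\bar a^2Z(\mb 0)^2}\ge n^{-2}.
\]
On the other hand, $G\le C\log(n/\alpha)$ before time $t_0$, by (G3). So the clock cannot exceed $Cm^5\log(n/\alpha)$ before $t_0$. Since $ds/dt\ge cn\alpha^2$, the time $t_0$ is finite. Together with \eqref{eq:Zdot}, this yields
\begin{equation}\label{eq:budget}
Z(\q(t))\le B^C\quad\text{for all }t\le t_0+H,\qquad s(t_0+H)\le B^C .
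\end{equation}

\medskip\noindent\textbf{Step 4: Following the flow with few evaluations.}
Let $\epsilon=1/(6\bar a)$, and let $\q$ be a point of the path up to time $t_0+H$. For $\bm\xi\in\mathbb C^m$ with $\|\bm\xi\|_2\le3\epsilon$, we have $|e^{\pm\ba_i^T\bm\xi}-1|\le2/3$. Hence $|Z(\q+\bm\xi)|\ge Z(\q)/3$ and $\|\nabla Z(\q+\bm\xi)\|_2\le2\bar aZ(\q)$. By \eqref{eq:budget}, the field $\mb v$ is holomorphic on this complex ball, and its norm there is at most a deterministic number $\Gamma=B^C$. By Cauchy's estimate, it is $(\Gamma/\epsilon)$-Lipschitz on the concentric ball of radius $2\epsilon$.

For real $\q'$ with $\|\q'-\q\|_2\le\epsilon$, let $\mb F_h(\q')$ be the solution of $d\q/ds=\mb v(\q)$ at time $h$, started from $\q'$. Let $\mb E_{j,h}(\q')$ be the result of $j$ Euler steps of size $h/j$. For complex $|h|\le\epsilon/\Gamma$, both are holomorphic in $h$ and stay within $\epsilon$ of $\q'$. Define the Richardson extrapolation
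\[
\bm\Psi_h(\q')=\sum_{j=1}^pc_j\mb E_{j,h}(\q'),\qquad c_j=\frac{(-1)^{p-j}j^p}{j!\,(p-j)!}.
\]
The $c_j$ are the weights of polynomial extrapolation from the nodes $1/j$ to zero. They satisfy $\sum_jc_j=1$ and $\sum_j|c_j|\le(2e)^p$. This method has order $p$, that is, $\bm\Psi_h(\q')-\mb F_h(\q')=\O(h^{p+1})$ as $h\to0$ \citep[Section II.9]{HNW93}. By the Schwarz lemma, at $h=\epsilon/(4e\Gamma)$,
\[
\|\bm\Psi_h(\q')-\mb F_h(\q')\|_2\le\epsilon\big(1+(2e)^p\big)(4e)^{-p-1}\le\epsilon2^{-p}.
\]

Fix this $h$. By \eqref{eq:budget}, there is a deterministic integer $p\le B^C$ with $ph\ge s(t_0+H)$. Put $\tilde\q_0=\mb 0$ and $\tilde\q_{i+1}=\bm\Psi_h(\tilde\q_i)$ for $i<p$. For $ih\le s(t_0+H)$, let $d_i$ be the distance from $\tilde\q_i$ to the true solution at clock time $ih$. As long as $d_i\le\epsilon$, Gr\"onwall's inequality gives
\[
d_{i+1}\le e^{h\Gamma/\epsilon}d_i+\epsilon2^{-p}\le2d_i+\epsilon2^{-p}.
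\]
By induction, $d_i\le\epsilon(2^i-1)2^{-p}\le\epsilon$. Between grid points, the true solution moves by at most $h\Gamma\le\epsilon$. So each $\q(t)$ with $t\le t_0+H$ is within $2\epsilon$ of some $\tilde\q_i$.

\medskip\noindent\textbf{Step 5: Conclusion.}
The integrator evaluates $Z$ and $\nabla Z$ at $T\le p^3+1\le B^C$ adaptively chosen real points, which we take to include all the $\tilde\q_i$. The first point is $\mb 0$. Apart from these values, the integrator uses only $\mb Y$ and deterministic parameters. It is therefore an instance of Algorithm~\ref{alg} with $\varphi(u)=e^u$, in which $\p_t$ is the difference of successive evaluation points. It is defined whether or not the good event holds.

Apply Theorem~\ref{thm:discrete}(a) with $\delta'=c\delta$. Except with probability $m^{-1}+CB^Cn^{-1/(r+1)}$, we have $\|\mb w_{\S}(\tilde\q_i)\|_2\le\delta'\|\x(\tilde\q_i)\|_2$ for all $i$. If $\|\q(t)-\tilde\q_i\|_2\le2\epsilon$, then the entries of $\mb w(\q(t))$ and $\mb w(\tilde\q_i)$ agree up to a factor $e^{1/3}<2$. By (G4),
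\[
\|\X_{\S}(t)\|_2\le2\|\mb w_{\S}(\tilde\q_i)\|_2\le2\delta'\|\mb w(\tilde\q_i)\|_2\le4\delta'\|\mb w(\q(t))\|_2\le\delta\|\X(t)\|_2
\]
for all $t\le t_0+H$, provided that $c$ is small. \hfill$\square$

\end{document}
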